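# Dimension-Free √T Regret from Noisy Data Is Equivalent to Unbiased Gradient Estimation for Balanced Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—The usual way to learn from corrupted examples is to build an unbiased estimate of the loss gradient and run online gradient descent. We prove a converse. Consider convex losses on a Hilbert space, any separable family of observation mechanisms, and any budget on the number of queries per example. Assume that the losses are balanced, meaning that the gradient of one example can be cancelled by that of another. Then norm-bounded learners achieve $O(\sqrt T)$ regret at every radius, uniformly in the number of tasks that share a predictor, if and only if unbiased gradient estimates of bounded second moment exist within the budget. Necessity holds even for batch learners on i.i.d. data. For unknown zero-mean noise and linear, polynomial, exponential or Gaussian kernels, uniformity in the dimension replaces uniformity in the number of tasks. As an application, for linear predictors and convex calibrated classification losses, this rate is attainable with $m$ noisy copies per example exactly for polynomial losses of degree at most $m$. If the number of copies may have exponential tails, it is attainable exactly for analytic losses. If that number only needs finite moments of all orders, it is attainable exactly for $C^\infty$ losses. The general equivalence fails when $\sqrt T$ is multiplied by any factor that increases to infinity.

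## I. INTRODUCTION

Training data are often seen only through measurements, which can be repeated at a price. A laboratory that builds a diagnostic rule from cheap assays may run each specimen two or five times, but not a thousand times. It still wants a rule that is accurate on the true concentrations.

Cesa-Bianchi, Shalev-Shwartz and Shamir [1] modeled this situation as online learning against an adversary who chooses both the examples and the noise. For linear and kernel-based predictors they obtained $O(\sqrt T)$ regret, with no dependence on the dimension, from a random and essentially constant number of noisy copies of each example. Their algorithm is gradient descent on unbiased gradient estimates, and it needs the derivative of the loss to be a power series. They closed by asking whether more losses could be handled by giving up unbiasedness.

There is good reason to expect so. An unbiased estimate must be exactly right on average for every single example. A learner only needs to be approximately right about a sum, and it can pool information across examples. The non-existence of an unbiased estimator therefore seems to rule out just one algorithm.

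We show that at the dimension-free $\sqrt T$ rate it rules out all of them. Throughout, learners choose predictors from the same ball as their comparator, as in the lower bound of [1]. The results are as follows.

*Arbitrary observations.* For separable problems with balanced losses, the best constant in front of $\sqrt T$, uniformly over the number of tasks, is governed by the least second moment of an unbiased gradient estimate (Thm. 1). The two bounds agree up to a numerical constant, the balance parameter, and a factor of two in the radius.

*Unknown zero-mean noise.* For the standard kernels and three broad classes of balanced losses, batch learning at rate $1/\sqrt T$, adversarial learning at rate $\sqrt T$, and unbiased gradient estimation are equivalent, when each is required uniformly in the dimension (Thm. 2). For linear predictors and calibrated classification losses, this determines which losses attain the rate under three kinds of budget (Thm. 3). In particular, analyticity is necessary when the number of copies has exponential tails, as it does in [1].

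*Slower rates.* For linear classification with a smooth, strongly convex, calibrated loss and a regular budget, gradient descent on a suitably biased estimate is minimax optimal, up to constants and a factor of four in the radius (Thm. 4). For general observations no such statement is possible (Thm. 5).

### Related Work

The lower bound of [1] shows that one noisy copy is not enough. Bullins et al. [2] prove limits on learning from few attributes for specific losses. Lower bounds for biased gradient oracles [3], [4] restrict the learner to the oracle's output, and so leave open what can be done with the raw observations. Mirror descent is known to be nearly optimal with full information [5]. Finite partial-monitoring games are classified by the existence of unbiased estimates of loss differences [6]. There, existence is a matter of finite-dimensional linear algebra, and bounded variance is automatic.

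The closest ideas come from estimation. Duality criteria for unbiased estimators go back to Barankin [7]. Building on Donoho and Liu [8], Polyanskiy and Wu [9] show by convex duality that sample averages are rate-optimal for a scalar linear functional of a mixing distribution. Lee and Valiant [10] show that unbiased single-coin estimators are optimal for the weight in a known two-population mixture, even against fully adaptive sampling. We use a duality argument in the style of [9] and a simulation argument in the style of [10]. What we add is the passage from a vector-valued dual certificate to a lower bound for convex learning, with no loss depending on the dimension.

The link between the smoothness of a function and the number of samples needed to estimate it without bias is classical [11]–[14]; see [15] for recent work on nested expectations. The estimator-level facts behind Thm. 3 are of this kind. The new content of that theorem is that they bind every norm-bounded learner.

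## II. FRAMEWORK AND NOTATION

Let $\mathcal H$ be a separable Hilbert space. A *source* $\xi$ consists of a continuous convex loss $f_\xi:\mathcal H\to\mathbb R$ and an oracle. The loss stands for a clean example, and the oracle for the way it is observed. The oracle accepts queries $a$ from a finite set, and answers each with an independent sample from a law $P_\xi(\cdot|a)$ on a standard Borel space.

A *problem* $\mathcal P$ is a set of sources with common query and answer spaces. The learner knows $\mathcal P$ but does not see $\xi$. In [1] there is a single query, whose answer is a noisy copy of the example.

A *budget* is a nondecreasing function $c:\{0,1,\dots\}\to[0,\infty]$ with $c(0)=0$ and $c(n)\to\infty$. We set $c(\infty)=\infty$. If $N_t$ queries are made to the $t$-th of $T$ oracles, the learner must always satisfy $\mathbb E\sum_t c(N_t)\le T$. Suitable choices of $c$ express a hard cap, or a bound on the mean, on a higher moment, or on an exponential moment.

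In round $t$ of the online protocol, the learner picks $w_t$ with $\|w_t\|\le B$. The adversary then picks $\xi_t$, and the learner queries its oracle. The regret is

$$\max_{\|u\|\le B}\ \mathbb E\sum_{t=1}^T\big(f_{\xi_t}(w_t)-f_{\xi_t}(u)\big).$$

This is the regret of [1] when the clean examples are fixed in advance. We write $\mathrm{Reg}_T(\mathcal P,B)$ for its minimax value.

In the batch protocol, $T$ sources are drawn i.i.d. from an unknown finitely supported distribution. The learner queries their oracles in any adaptive order, with revisits allowed, and outputs a point of the ball. We write $\mathrm{Risk}_T(\mathcal P,B)$ for the minimax expected excess risk over the ball. Averaging the online iterates [16] gives

$$T\,\mathrm{Risk}_T(\mathcal P,B)\le \mathrm{Reg}_T(\mathcal P,B).\tag{1}$$

A *procedure* queries one oracle a random, adaptively chosen number $N$ of times and outputs a vector $Z$. It is an *estimator* if $\mathbb E_\xi\, c(N)\le1$ for every source. Let $V(\mathcal P,B)$ be the infimum of the numbers $V$ such that, for each $\|w\|\le B$, some estimator satisfies

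$$\mathbb E_\xi Z\in\partial f_\xi(w)\quad\text{and}\quad \mathbb E_\xi\|Z\|^2\le V^2\qquad\text{for all }\xi\in\mathcal P.\tag{2}$$

If there is no such number, then $V(\mathcal P,B)=\infty$.

## III. TECHNIQUES

The first technique below is standard. The others make up the converse, and are described here informally.

### A. Gradient Descent on Unbiased Estimates

> **Algorithm 1** Gradient Descent with a Single-Example Estimator
>
> PARAMETERS: $B$, $V$, and $\eta=B/(V\sqrt T)$.
> INITIALIZE: $w_1=0$.
> For $t=1,\dots,T$:
>   Run the estimator for $w_t$ on the current oracle, obtaining $Z_t$.
>   Let $w_{t+1}$ be the projection of $w_t-\eta Z_t$ on the ball of radius $B$.

Zinkevich's analysis [17] gives, for every $\|u\|\le B$,

$$\sum_t\langle Z_t,w_t-u\rangle\le \frac{B^2}{2\eta}+\frac\eta2\sum_t\|Z_t\|^2.\tag{3}$$

Taking expectations and using Eq. (2) yields

$$\mathrm{Reg}_T(\mathcal P,B)\le B\,V(\mathcal P,B)\sqrt T.\tag{4}$$

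Measurability in $w$ is not an issue, since the iterates can be rounded to a countable dense subset of the ball at arbitrarily small cost.

### B. Certificates of Non-Estimability

Procedures form a convex set. If none meets Eq. (2), then, by compactness, none meets it approximately on some finite set of sources. A separating hyperplane then gives a prior on these sources and a family of perturbations of that prior. The perturbations change the mean gradient, but are hard to detect within the budget.

### C. Spreading a Certificate over Many Tasks

An undetected change of the gradient need not be expensive, because curvature may prevent the comparator from exploiting it. We therefore place independent perturbations in about $K$ tasks that share a common predictor. The comparator moves only $O(1/\sqrt K)$ in each task, so for large $K$ curvature becomes negligible.

### D. Weighing Directions by Singular Values

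The certificate may involve many directions, and the learner can decide adaptively which ones to investigate. We perturb a direction with singular value $\lambda$ by an amount proportional to $\lambda^{-1/2}$. The learner's knowledge of the gradient is then controlled by the trace of an information matrix. This trace is exactly what the certificate bounds, so no factor of the dimension is lost.

## IV. ARBITRARY OBSERVATION MECHANISMS

To express "dimension-free" for an abstract problem, we use the multi-task construction of Evgeniou and Pontil [18]. The problem $\mathcal P^K$ has sources $(\xi,i)$ with $\xi\in\mathcal P$ and $1\le i\le K$. A predictor $(w_0,\dots,w_K)\in\mathcal H^{K+1}$ suffers the loss

$$f_\xi\big((w_0+w_i)/\sqrt2\big).$$

The oracle is that of $\xi$, and the task index $i$ is disclosed with it for free.

We need two conditions. Write $\xi_n\to\xi$ if the answer laws converge in total variation and the losses converge pointwise. A problem is *separable* if every source is such a limit of members of one countable set of sources.

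Next, let $0<\kappa\le1$. Call $w$ a *$\kappa$-balance point* of $\xi$ if there is a source $\xi'$, called a counterweight, such that both losses are Gateaux differentiable at $w$ and

$$\nabla f_{\xi'}(w)=-t\,\nabla f_\xi(w)\quad\text{for some }t\ge\kappa .$$

The problem is *$\kappa$-balanced at radius $B$* if the common $\kappa$-balance points of any finite set of sources are dense in the ball of radius $B$. A counterweight is typically the same instance with another label. Losses with kinks are allowed.

**Theorem 1.** *Let $\mathcal P$ be separable and $\kappa$-balanced at radius $B$. For every budget,*

$$\frac{\kappa B}{200}\,V(\mathcal P,B)\ \le\ \liminf_{T\to\infty}\sqrt T\,\sup_K\mathrm{Risk}_T(\mathcal P^K,2B)\ \le\ \sup_{T,K}\frac{\mathrm{Reg}_T(\mathcal P^K,2B)}{\sqrt T}\ \le\ 2B\,V(\mathcal P,2B).$$

The proof is in Subsection VIII-B. If $\mathcal P$ is balanced at every radius, then finiteness of any one of these quantities for all $B$ implies finiteness of the others.

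The first inequality starts from a weak hypothesis. The learner may use i.i.d. data, store and revisit all oracles, and spread its budget unevenly. It need only succeed along a subsequence of sample sizes. The conclusion is a single-example estimator that is exactly unbiased, and within budget, for every source. The proof establishes its existence, and makes no claim about its running time. The Appendix shows that neither the tasks nor the balance condition can be removed.

## V. UNKNOWN NOISE DISTRIBUTION

### A. Linear and Kernel-Based Predictors

We now return to the model of [1]. A source of the problem $\mathcal U_d$ has a clean example $(x,y)$ with $x\in\mathbb R^d$. Its oracle returns a pair $(\tilde x,\tilde y)$ with independent components, mean $(x,y)$, and $\mathbb E\|\tilde x\|^2\le B_x^2$. Let $\Psi$ be the feature map of a kernel $k$, and let $\ell:\mathbb R\to\mathbb R$ be convex.

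In regression, the loss is $\ell(\langle w,\Psi(x)\rangle-y)$ and $\mathbb E\tilde y^2\le B_y^2$. In classification, the loss is $\ell(y\langle w,\Psi(x)\rangle)$ and $\tilde y=y\in\{\pm1\}$. We consider three cases:

- **(L1)** regression, with $\ell(a)\to\infty$ as $|a|\to\infty$;
- **(L2)** classification, with $\ell$ strictly decreasing;
- **(L3)** classification with the linear kernel, where $\ell$ is *calibrated*: it is differentiable at $0$ and $\ell'(0)<0$.

The first case includes the squared and absolute losses. The second includes the logistic and exponential losses, and the third includes the hinge loss.

**Theorem 2.** *Let $k(x,x')$ be $(b+\langle x,x'\rangle)^n$ with $b\ge0$ and integer $n\ge1$, or $e^{\langle x,x'\rangle}$, or $e^{-\|x-x'\|^2/b}$ with $b>0$. Assume one of (L1)–(L3), and fix any budget. The following are equivalent.*

1. *For all $B,B_x,B_y$: $\ \liminf_T\sqrt T\sup_d\mathrm{Risk}_T(\mathcal U_d,B)<\infty$.*
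2. *For all $B,B_x,B_y$: $\ \sup_{d,T}\mathrm{Reg}_T(\mathcal U_d,B)/\sqrt T<\infty$.*
3. *For all $B,B_x,B_y$: $\ \sup_dV(\mathcal U_d,B)<\infty$.*

*Moreover, statement 3 for given bounds follows from statement 1 for a single enlarged triple of bounds, which does not depend on the budget.*

No tasks appear here, because these kernels contain their own multi-task versions in higher dimension. The proof is in Subsection VIII-C.

### B. Loss Function Examples

Call a loss *$\sqrt T$-learnable* under a condition on the number $N$ of copies per round if the following holds. For all $B,B_x$, there are learners with regret $O(\sqrt T)$ that meet the condition in every round against every adversary. The constants in the regret and in the condition may depend on $B$ and $B_x$, but not on $d$ or $T$.

**Theorem 3.** *In case (L3), the loss $\ell$ is $\sqrt T$-learnable*

1. *with $N\le m$, for a fixed $m\ge1$, if and only if $\ell$ is a polynomial of degree at most $m$;*
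2. *with $\mathbb P(N>n)\le Ce^{-\lambda n}$ for some $C,\lambda>0$, if and only if $\ell$ is real-analytic on $\mathbb R$;*
3. *with $\mathbb EN^s\le C_s$ for every $s\ge1$, if and only if $\ell$ is infinitely differentiable;*
4. *with $\mathbb EN\le C$, only if $\ell$ has a locally Lipschitz derivative.*

The proof is in Subsection VIII-D.

**Example 1.** The logistic loss is $\sqrt T$-learnable with exponential tails at every radius, although its Taylor series at $0$ has a finite radius of convergence.

**Example 2.** Convolve the hinge loss with a smooth probability density supported in $[-\frac12,\frac12]$. The result is $\sqrt T$-learnable with all moments of $N$ bounded, but not with exponential tails.

**Example 3.** The hinge loss itself is not $\sqrt T$-learnable under any bound on $\mathbb EN$.

## VI. DOES BIAS HELP AT SLOWER RATES?

When no unbiased estimator exists, one can run Algorithm 1 with a biased one. For linear predictors and curved losses, this is optimal.

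Consider scalar procedures that, for every real random variable $X$ with $\mathbb EX^2\le B^2$, use independent copies of $X$ to estimate $\ell'(\mathbb EX)$. Require $\mathbb E\,c(N)\le1$, bias at most $\beta$, and second moment at most $V^2$. Let $\Phi_T(B)$ be the infimum of $T\beta^2+V\sqrt T$ over these procedures.

**Theorem 4.** *In case (L3) with $B_x=1$, let $\ell''$ be continuous and positive. Suppose that $c(n+1)\le C_0(1+c(n))$ for all $n$, where $C_0\ge1$. Then for every $T$,*

$$\frac1C\,\Phi_T(B/4)\le T\sup_d\mathrm{Risk}_T(\mathcal U_d,B)\le\sup_d\mathrm{Reg}_T(\mathcal U_d,B)\le C\,\Phi_T(B),$$

*where $C$ depends only on $\ell$, $B$ and $C_0$.*

For general observations, single-example estimates can become useless as soon as the rate exceeds $\sqrt T$.

**Theorem 5.** *Let $\omega(T)\ge1$ be nondecreasing and unbounded, and allow one query per example. There is a separable problem, $1$-balanced at every radius, whose losses are linear with gradients of norm one, such that*

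$$\sup_K\mathrm{Reg}_T(\mathcal P^K,B)\le7B\,\omega(T)\sqrt T\quad\text{for all }B,T,$$

*while every estimator with bounded second moment has worst-case bias at least $1$.*

Bias $1$ is what the estimate $Z=0$ achieves. The two proofs are in Subsections VIII-E and VIII-F.

## VII. CONCLUSIONS AND FUTURE WORK

For separable balanced problems and norm-bounded learners, dimension-free $\sqrt T$ regret is a property of a single example: its gradient must admit an unbiased estimate of bounded second moment. Giving up unbiasedness does not enlarge the class of such problems that can be learned at this rate. Neither does replacing the adversary by an i.i.d. source.

Several questions remain. The balance condition leaves out some natural problems, such as the hinge loss with a Gaussian kernel. Our lower bound does not cover learners of unbounded norm. Finally, Thm. 5 shows that a general theory of slower rates must allow estimates built from several examples, and we do not know whether batch and adversarial rates agree in that regime.

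## VIII. PROOFS

### A. Preliminary Results for Proving Thm. 1 and Thm. 4

Let $\mathcal P$ be separable. Then one probability measure dominates all its answer laws. A *transcript* is a sequence $\tau=(a_1,o_1,\dots,a_n,o_n)$ of queries and answers, of length $|\tau|=n$. Let $p_\xi(\tau)$ be the product of the densities of its answers. Integrals over $\tau$ sum over lengths and queries, and integrate over answers.

We describe a querying rule in sequence form [19]. Let $q(\tau)$ be the probability that the rule, when fed the answers in $\tau$, makes the queries in $\tau$ and then stops. Define $r_a(\tau)$ in the same way, with query $a$ in place of stopping. Rules correspond to the nonnegative measurable solutions of

$$q(\emptyset)+\sum_a r_a(\emptyset)=1,\qquad q(\tau,a,o)+\sum_{a'}r_{a'}(\tau,a,o)=r_a(\tau).\tag{5}$$

The final transcript has density $q\,p_\xi$. Averaging over internal randomness, we may take $Z$ to be a function of the transcript. Put $z=qZ$ and fix $V>0$. For a procedure that stops almost surely, $\mathbb E_\xi Z=\int z\,p_\xi$, and its *load* is

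$$\mathbb E_\xi\Big[\frac{\|Z\|^2}{V^2}+c(N)\Big]=\int\Big(\frac{\|z\|^2}{V^2q}+c(|\tau|)\,q\Big)p_\xi .$$

Thus convex combinations of triples $(q,r,z)$ are again procedures. The mean is affine in the triple, and the load is convex.

We also use a consequence of Cauchy–Schwarz. If $Z$ has second moment at most $V^2$ under two laws $P,P'$, then

$$\|\mathbb E_PZ-\mathbb E_{P'}Z\|^2\le4V^2\!\int\!\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le4V^2\min\{\mathrm{KL}(P\|P'),\,2\,\mathrm{TV}(P,P')\}.\tag{6}$$

**Lemma 1.** *Fix sources $\xi_1,\dots,\xi_J$, vectors $g_1,\dots,g_J$ with span $E$, and $V,\beta>0$. Suppose that no procedure has load below $1$ and $\|\mathbb E_jZ-g_j\|<\beta$ under every $\xi_j$. Then there are a positive probability vector $\pi$ and vectors $h_j\in E$ such that*

$$\|h_j\|\le2\pi_j/\beta,\qquad A:=\sum_j\langle h_j,g_j\rangle\ge1,$$

*and every rule with finite expected cost under each $\xi_j$ satisfies*

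$$I(q):=\int q\,\frac{\|\sum_jh_jp_j\|^2}{\sum_j\pi_jp_j}\ \le\ \frac8{V^2}\Big(A-1+2\sum_j\pi_j\,\mathbb E_jc(N)\Big).\tag{7}$$

*Proof:* Consider the points $(e_j,y_j)_j\in(E\times\mathbb R)^J$ for which some $E$-valued procedure has $e_j=\mathbb E_jZ-g_j$ and $\mathrm{load}_j\le y_j$ for all $j$. They form a nonempty convex set. By hypothesis it misses the open convex set $\{\|e_j\|<\beta,\ y_j<1\text{ for all }j\}$.

Separate the two sets by a nonzero functional $\sum_j(\rho_jy_j-\langle h_j,e_j\rangle)$ that is bounded above on the open set. Then $\rho_j\ge0$, and the supremum on the open set is $\sum_j(\rho_j+\beta\|h_j\|)$. Normalize this number to $1$, and put

$$\pi_j=\tfrac12\big(\rho_j+\beta\|h_j\|+1/J\big).$$

Since $\rho_j\le2\pi_j$, every $E$-valued procedure with finite loads satisfies

$$2\sum_j\pi_j\,\mathrm{load}_j-\sum_j\langle h_j,\mathbb E_jZ\rangle+A\ge1.$$

The procedure with $N=0$ and $Z=0$ gives $A\ge1$. For a general rule, take the bounded output

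$$Z=\frac{V^2\sum_jh_jp_j}{4\sum_j\pi_jp_j}.$$

The terms involving $Z$ then add up to $-V^2I(q)/8$, which gives Eq. (7). ∎

The next lemma turns this certificate into a hard learning problem. Suppose that $\|w\|\le B$ is a common $\kappa$-balance point of $\xi_1,\dots,\xi_J$, and that $g_j=\nabla f_{\xi_j}(w)$. Let $\xi_j'$ be counterweights, with gradients $-t_jg_j$. Define

$$\Delta(\delta)=\max\big\{f(w+v)-f(w)-\langle\nabla f(w),v\rangle\big\},$$

where $f$ ranges over the losses of these $2J$ sources, and $v\in E$ has $\|v\|\le\delta$. In finite dimension, a Gateaux differentiable convex function is Fréchet differentiable. Hence $\Delta(\delta)=o(\delta)$.

**Lemma 2.** *In this situation, let $\pi,h$ be as in Lemma 1, and define $M:E\to E$ by $Mu=\sum_jg_j\langle h_j,u\rangle$. Let $\lambda_1,\dots,\lambda_L>0$ be its $L$ largest singular values, and let $\Lambda$ be their sum. Suppose that $\gamma>0$ and an integer $K\ge1$ satisfy*

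$$2\gamma\Big(\frac K\Lambda\sum_l\frac1{\lambda_l}\Big)^{1/2}\le\frac{\kappa\beta}8.\tag{8}$$

*Then*

$$\mathrm{Risk}_T(\mathcal P^{2K},2B)\ge\sqrt2B\gamma\Big(1-\frac{64\,\gamma\sqrt T\,A}{\kappa V\Lambda}\Big)-\Delta\Big(\frac B{\sqrt{2K}}\Big).$$

*Proof:* We use a hypercube of distributions, in the manner of Assouad [20].

*The distributions.* Choose orthonormal families $b_l$ and $v_l$ with $Mb_l=\lambda_lv_l$. Draw $\sigma\in\{\pm1\}^{K\times L}$ uniformly, and set

$$\alpha=2\gamma\sqrt{K/\Lambda},\qquad u_i=\alpha\sum_l\sigma_{il}\,\lambda_l^{-1/2}\,b_l,\qquad W=1+\sum_j\frac{\pi_j}{t_j}\le\frac2\kappa .$$

Index the tasks by $(i,s)$, with $i\le K$ and $s=\pm1$. In task $(i,s)$, give $\xi_j$ and $\xi'_j$ the respective weights

$$\frac{\pi_j}W+s\langle u_i,h_j\rangle\qquad\text{and}\qquad\frac{\pi_j}{t_jW}.$$

By Eq. (8), $\|u_i\|\le\kappa\beta/8$, so $|\langle u_i,h_j\rangle|\le\kappa\pi_j/4$. The weight of $\xi_j$ is therefore at least $\kappa\pi_j/4$. The perturbations cancel within each pair of tasks, so dividing all weights by $2K$ gives a probability distribution. Let $F_\sigma$ be its risk function.

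*The comparator.* Let $w^\circ=(\sqrt2w,0,\dots,0)$ and $\Gamma_\sigma=\nabla F_\sigma(w^\circ)$. The counterweights cancel the unperturbed gradients. Hence the component of $\Gamma_\sigma$ in task $(i,s)$ is $sMu_i/(2\sqrt2K)$, and its shared component is zero. Equivalently,

$$\Gamma_\sigma=\gamma\sum_{i,l}\sigma_{il}\sqrt{\frac{\lambda_l}{K\Lambda}}\;e_{il},$$

where $e_{il}$ has components $\pm v_l/\sqrt2$ in the tasks $(i,\pm1)$. These vectors are orthonormal, so $\|\Gamma_\sigma\|=\gamma$.

The point $w^\circ-\sqrt2B\,\Gamma_\sigma/\gamma$ has norm at most $2B$. It moves the predictor of each task by a vector in $E$ of length $B/\sqrt{2K}$. Thus the minimum of $F_\sigma$ over the ball satisfies

$$\min F_\sigma\le F_\sigma(w^\circ)-\sqrt2B\gamma+\Delta\big(B/\sqrt{2K}\big).\tag{9}$$

*The learner's gain.* Let $\hat w$ be the learner's output. Let $\hat\sigma_{il}$ be the conditional mean of $\sigma_{il}$ given everything the learner sees. By convexity, the identity $\langle\Gamma_\sigma,w^\circ\rangle=0$, and Cauchy–Schwarz,

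$$\mathbb E\big[F_\sigma(\hat w)-F_\sigma(w^\circ)\big]\ge\mathbb E\langle\Gamma_\sigma,\hat w\rangle\ge-2B\gamma\Big(\sum_{i,l}\frac{\lambda_l}{K\Lambda}\,\mathbb E\hat\sigma_{il}^2\Big)^{1/2}.\tag{10}$$

Write $Q_\sigma$ for the law of the learner's view, and $\sigma^{il}$ for $\sigma$ with bit $(i,l)$ flipped. Revealing the other bits can only increase $\mathbb E\hat\sigma_{il}^2$. Together with the inequality $(a-b)^2/(a+b)\le\frac12(a-b)\log(a/b)$, this gives

$$\mathbb E\hat\sigma_{il}^2\le\mathbb E_\sigma\int\frac{(dQ_\sigma-dQ_{\sigma^{il}})^2}{2(dQ_\sigma+dQ_{\sigma^{il}})}\le\frac12\,\mathbb E_\sigma\,\mathrm{KL}(Q_\sigma\|Q_{\sigma^{il}}).\tag{11}$$

*The learner's information.* Fix $\sigma$. Let $\mu^\sigma_{i,s}(\tau)$ be the sum of $p_\xi(\tau)$ over the sources of task $(i,s)$, with the weights above. Let $(i_t,s_t)$ and $\tau_t$ be the task and the final transcript of example $t$. The learner's own choices cancel from likelihood ratios, so

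$$\frac{dQ_\sigma}{dQ_{\sigma'}}=\prod_t\frac{\mu^\sigma_{i_t,s_t}(\tau_t)}{\mu^{\sigma'}_{i_t,s_t}(\tau_t)}.$$

Now fix $t$, and condition on the learner's random bits and on all other examples, including the answers their oracles would give. These are independent of example $t$. Given its task $(i,s)$, the learner then queries oracle $t$ by a deterministic rule. Averaging over the conditioning yields a rule $q_{t,i,s}$, and under $Q_\sigma$ the triple $(i_t,s_t,\tau_t)$ has density $q_{t,i,s}\,\mu^\sigma_{i,s}/(2K)$.

This rule depends on $\sigma$, but not on the bit that we flip. It has finite expected cost under each of the $2J$ sources, because each has positive weight. In particular, $q_{t,i,s}\,\mu^{\sigma'}_{i,s}/(2K)$ is also a probability density for every $\sigma'$. We may therefore apply $\mathrm{KL}\le\chi^2$ for each $t$, and obtain

$$\mathrm{KL}(Q_\sigma\|Q_{\sigma^{il}})\le\sum_{t,s}\frac1{2K}\int q_{t,i,s}\,\frac{4\alpha^2\lambda_l^{-1}\,\langle b_l,\sum_jh_jp_j\rangle^2}{(\kappa/4)\sum_j\pi_jp_j}.$$

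Let $\bar q$ be the average of all the rules $q_{t,i,s}$. The budget and the lower bound on the weights show that $\bar q$ has $\sum_j\pi_j\mathbb E_jc(N)\le4/\kappa$. Since $A\ge1$, Eq. (7) gives $I(\bar q)\le64A^2/(\kappa V^2)$. Multiply the last display by $\lambda_l$, sum over $i$ and $l$, and use Bessel's inequality:

$$\sum_{i,l}\lambda_l\,\mathrm{KL}(Q_\sigma\|Q_{\sigma^{il}})\le\frac{16\alpha^2T}{\kappa}\,I(\bar q)\le\frac{1024\,\alpha^2TA^2}{\kappa^2V^2}.$$

By Eq. (11) and the value of $\alpha$, the square root in Eq. (10) is at most $32\sqrt2\,\gamma\sqrt TA/(\kappa V\Lambda)$. Combining Eqs. (9) and (10) proves the lemma. ∎

**Lemma 3.** *Let $\xi_1,\xi_2,\dots$ be a sequence witnessing separability. Suppose that for each $J$, some procedure with output $Z^J$ has load at most $1$ under $\xi_1,\dots,\xi_J$. Then one procedure has load at most $1$ under every source, and its output $Z$ satisfies:*

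*(a) $\mathbb E_jZ$ lies in the closed convex hull of $\{\mathbb E_jZ^J:J\ge J_0\}$, for all $J_0\ge j$;*

*(b) $\mathbb E_{j_n}Z\to\mathbb E_\xi Z$ whenever $\xi_{j_n}\to\xi$.*

*Proof:* Fix $j$ and $n$. The triples $(q^J,r^J,z^J)$ with $J\ge j$ are bounded in $L^2(p_j\,d\tau)$ on $\{|\tau|\le n\}$. Indeed, this measure is finite, $q,r\le1$, and $\|z\|^2\le\|z\|^2/q$.

A diagonal subsequence converges weakly in all these countably many Hilbert spaces. By Mazur's lemma, for each $J_0$ some convex combination of its terms with $J\ge J_0$ is within $2^{-J_0}$ of the weak limit, in all spaces with $j,n\le J_0$. These combinations converge in norm and almost everywhere in every space. Let $(q,r,z)$ be their pointwise limit, set to zero where it does not exist.

Eq. (5) holds almost everywhere under each $p_j\,d\tau$. It therefore defines a rule, which we let stop on the exceptional set. Put $Z=z/q$ where $q>0$. Every combination with $J_0\ge j$ satisfies

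$$\int_{|\tau|\le n}q\,p_j\ge1-\frac1{c(n+1)},\qquad\int_{|\tau|>n}\|z\|\,p_j\le\frac V{\sqrt{c(n+1)}},$$

and both bounds pass to the limit. The first shows that the limit rule stops almost surely. The second shows that the means converge, which proves (a). Fatou's lemma bounds the load by $1$ under each $\xi_j$.

Finally, let $\xi_{j_n}\to\xi$. The laws of the transcript truncated at any fixed length converge in total variation. By the uniform tail bound, so do the laws of the full transcript. Truncating the random variable inside the load shows that the load under $\xi$ is at most $1$. Eq. (6) then gives (b). ∎

### B. Proof of Thm. 1

The middle inequality is Eq. (1). For the last one, given task $i$, run the estimator for $(w_0+w_i)/\sqrt2$ and place $Z/\sqrt2$ in components $0$ and $i$. This preserves unbiasedness and the second moment, so Eq. (4) applies.

For the first inequality, let $\rho$ be the lower limit in the statement. We may assume that it is finite. Fix $V>200\rho/(\kappa B)$.

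We claim that the hypothesis of Lemma 1 fails for every finite set of sources, with gradients taken at any common balance point in the ball, and for every $\beta>0$. Otherwise, apply Lemma 2 with $L=\operatorname{rank}M$, so that $\Lambda\ge\operatorname{tr}M=A$. Take

$$\gamma=\frac{\kappa V}{128\sqrt T},\qquad K=\lfloor\varepsilon T\rfloor,$$

where the constant $\varepsilon>0$ is small enough for Eq. (8). Then

$$\mathrm{Risk}_T(\mathcal P^{2K},2B)\ge\frac{\kappa BV}{128\sqrt{2T}}-o(T^{-1/2}).$$

Since $128\sqrt2<200$, this contradicts the choice of $V$, and the claim follows.

Now fix $\|w\|\le B$ and a sequence $\xi_1,\xi_2,\dots$ witnessing separability. For each $J$, pick a common balance point $w^J$ of the first $J$ sources, in the ball and within $1/J$ of $w$. The claim gives a procedure with load below $1$ and

$$\|\mathbb E_jZ^J-\nabla f_{\xi_j}(w^J)\|<1/J\qquad(j\le J).$$

These means have norm at most $V$, and $f_{\xi_j}$ is continuous. The gradient inequality at $w^J$ therefore gives, for every $v\in\mathcal H$,

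$$\limsup_J\,\langle\mathbb E_jZ^J,v-w\rangle\le f_{\xi_j}(v)-f_{\xi_j}(w).$$

By Lemma 3(a), the limit procedure has $\mathbb E_jZ\in\partial f_{\xi_j}(w)$ for all $j$. By (b) and pointwise convergence of the losses, the same holds for every source. Its load is at most $1$, so it is an estimator satisfying Eq. (2). Hence $V(\mathcal P,B)\le V$. ∎

### C. Proof of Thm. 2

Eqs. (4) and (1) give $3\Rightarrow2\Rightarrow1$. For $1\Rightarrow3$, fix $B,B_x,B_y$.

*A separable subproblem.* Let $\mathcal G_d$ consist of the sources whose copies lie in the grid $(\mathbb Z/d)^d\times\mathbb Z$, with bounds $B_x+1$ and $B_y'\ge B_y+1$. Round each coordinate of a copy to a neighboring grid value, independently and without bias. This preserves the clean example and adds at most $1/4$ to each second moment. Hence $V(\mathcal U_d,B)\le V(\mathcal G_d,B)$.

The laws on a countable grid form a separable space under total variation. With bounded second moments, their convergence implies convergence of the means, and so of the losses. Thus $\mathcal G_d$ is separable.

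*Balance.* On the ball of radius $B$, all predictions are bounded by a number $a_0$ independent of $d$. Every gradient is $\Psi(x)$ times a scalar that is bounded independently of $d$. For each source we list at most two candidate counterweights.

- In case (L1), keep the instance and its noise, and use the exact labels $\pm Y$. Choose the integer $Y$ so that all subgradients of $\ell$ are positive at $Y-a_0$ and negative at $a_0-Y$. Take $B_y'\ge Y$.
- In case (L2), flip the label. The slopes of $\ell$ on $[-a_0,a_0]$ are negative and bounded away from zero.
- In case (L3), choose $\varepsilon\in(0,1]$ so that all slopes on $[-\varepsilon a_0,\varepsilon a_0]$ are at most $\ell'(0)/2$. Use the instance $\varepsilon x$ with either label. Its copy is $\tilde x$ with probability $\varepsilon$, and $0$ otherwise.

Wherever these losses are differentiable, one candidate is a counterweight, with $\kappa$ independent of $d$. Since $\ell$ has countably many kinks, finitely many losses are simultaneously differentiable outside a countable union of hyperplanes. The complement of such a union is dense, so $\mathcal G_d$ is $\kappa$-balanced at radius $B$.

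*Embedding the tasks.* For every $K$ there are affine maps $\phi_1,\dots,\phi_K:\mathbb R^d\to\mathbb R^{d'}$ such that

$$k(\phi_i(x),\phi_j(x'))=\theta\,(1+\delta_{ij})\,k(x,x').$$

With $e_i$ the standard basis of $\mathbb R^K$, they are as follows.

| Kernel | $\phi_i(x)$ | Choice of $r$ | $\theta$ |
|---|---|---|---|
| polynomial | $(x,\ r\,(x,\sqrt b)\otimes e_i)$ | $(1+r^2)^n=2$ | $1$ |
| exponential | $(x,\ re_i)$ | $r^2=\ln2$ | $1$ |
| Gaussian | $(x,\ re_i)$ | $2r^2=b\ln2$ | $1/2$ |

Applied to the copies, these maps preserve zero-mean noise. They also satisfy $\|\phi_i(x)\|^2\le2\|x\|^2+C$, with $C$ independent of $d$ and $K$.

The multi-task problem uses the kernel $(1+\delta_{ij})k/2$. Its predictors of norm at most $2B$ thus realize exactly the same functions of $(x,i)$ as the predictors on $\mathbb R^{d'}$ of norm at most $B'=B\sqrt{2/\theta}$. Consequently, with enlarged moment bounds,

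$$\mathrm{Risk}_T(\mathcal G_d^K,2B)\le\mathrm{Risk}_T(\mathcal U_{d'},B').$$

Thm. 1 now bounds $V(\mathcal G_d,B)$ uniformly in $d$. None of the enlarged bounds depends on the budget. ∎

### D. Proof of Thm. 3

We use three classical facts [21]. Here $E_n(g)$ is the error of best uniform approximation of $g$, on a compact interval, by polynomials of degree at most $n$.

- $E_n(g)$ decays geometrically if and only if $g$ extends analytically to a neighborhood of the interval. In that case the terms of its Chebyshev series decay geometrically, uniformly on some complex neighborhood.
- $E_n(g)=O(n^{-s})$ for all $s$ if and only if $g$ is $C^\infty$ on the interval.
- A polynomial $P$ of degree $D$ satisfies $\sup|P'|\le(D^2/R)\sup|P|$ on $[-R,R]$ (Markov's inequality).

*Necessity.* Fix $B$. Each condition implies a budget: a hard cap, $c(n)=(e^{\lambda n/2}-1)/C'$, $c(n)=n^s/C_s$, or $c(n)=n/C$. By the last statement of Thm. 2, there is an estimator within this budget that satisfies Eq. (2) for $d=2$, $B_x=\sqrt2$ and $w=(B,0)$.

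Run it on the source with $y=1$, $x=(\theta,1)$ and copies $(\pm1,1)$, where $|\theta|\le1$. Then

$$\mathbb E_\theta Z=(\theta g(\theta),\,g(\theta)),\qquad g(\theta)\in\partial\ell(B\theta).$$

The truncated mean $\mathbb E_\theta[Z\,\mathbf 1\{N\le n\}]$ is a polynomial in $\theta$ of degree at most $n$. It lies within $V/\sqrt{c(n+1)}$ of $\mathbb E_\theta Z$.

Under a hard cap, both $g$ and $\theta g$ are thus polynomials of degree at most $m$, so $g$ has degree at most $m-1$. Under the second and third conditions, the facts above show that $g$ is analytic or $C^\infty$, respectively.

Under the fourth condition, let $|\theta|,|\theta'|\le1/2$. Wald's identity bounds the KL divergence between the two transcript laws by $O((\theta-\theta')^2)$. By Eq. (6), $g$ is Lipschitz on $[-1/2,1/2]$. Since $B$ is arbitrary, all four necessity claims follow.

*Sufficiency.* Put $X=y\langle w,\tilde x\rangle$ and $R=BB_x$, so that $\mathbb EX^2\le R^2$. It suffices to estimate $\ell'(\theta)$, where $\theta=\mathbb EX$, without bias and with bounded second moment. Multiplying by $y\tilde x'$ from one further copy then gives Eq. (2).

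For a polynomial $P$ of degree at most $D$, where $1\le D\le n$, define $U_P(X_1,\dots,X_n)$ as follows. Replace each monomial of degree $j$ by the average of the products of $j$ distinct copies. Then $\mathbb EU_P=P(\theta)$.

The function $U_P$ is the unique symmetric multi-affine function that equals $P$ on the diagonal. It can therefore also be obtained from the Taylor expansion of $P$ at $\theta$, using products of the variables $X_i-\theta$. These products are orthogonal, so

$$\mathbb EU_P^2=\sum_{j\le D}\Big(\frac{P^{(j)}(\theta)}{j!}\Big)^2\frac{\mathrm{Var}(X)^j}{\binom nj}.$$

This proves part 1, taking $P=\ell'$ and $n=m-1$. For $m=1$, the derivative is constant and no copies of $X$ are needed.

Since $\binom nj\ge(n/D)^j$ for $j\le D$, the same formula shows that

$$\frac{|P^{(j)}(\theta)|}{j!}\le\frac{H}{r^{j}}\ \text{ for all }j,\quad n\ge D\Big(1+\frac{2R^2}{r^2}\Big)\quad\Longrightarrow\quad\mathbb EU_P^2\le2H^2.\tag{12}$$

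Now write $\ell'=\sum_kP_k$ on $[-R,R]$, where $P_k$ meets Eq. (12) with parameters $H_k,n_k$ throughout the interval. As in [1], [12], we choose a term at random. Select $k$ with probability $H_k/S$, where $S=\sum_kH_k$, and output $SU_{P_k}/H_k$. This is unbiased and has second moment at most $2S^2$.

If $\ell$ is analytic, use the Chebyshev series. Cauchy's estimates give a fixed $r$, geometrically decaying $H_k$, and $n_k=O(k+1)$. Hence $N$ has exponential tails.

If $\ell$ is $C^\infty$, use differences of best approximations of degrees $2^k$. Then $H_k=\sup|P_k|$ is $O(2^{-sk})$ for every $s$. Markov's inequality permits $r=R\,4^{-k}$ and $n_k=O(32^k)$. Hence all moments of $N$ are finite. ∎

### E. Proof of Thm. 4

*Upper bound.* With probability $p=1/(2C_0)$, run a scalar procedure on $X=y\langle w_t,\tilde x\rangle$, and multiply its output by $y\tilde x'/p$ from one further copy. Otherwise make no query and output $0$. The expected cost is at most $1$, and the second moment is at most $V^2/p$.

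The mean is $\tilde g\,yx$, where $|\tilde g-\ell'(a)|\le\beta$ and $a=y\langle w_t,x\rangle$. Let $\nu$ be the minimum of $\ell''$ on $[-B,B]$, and put $\delta=y\langle w_t-u,x\rangle$. Then

$$\ell(a)-\ell(a-\delta)\le\ell'(a)\delta-\frac{\nu\delta^2}2\le\tilde g\,\delta+\frac{\beta^2}{2\nu}.$$

By Eq. (3), the regret is at most $BV\sqrt{T/p}+T\beta^2/(2\nu)$.

*Lower bound.* It is enough to show that $\Phi_T(B)\le CT\varepsilon$ whenever $\varepsilon>\sup_d\mathrm{Risk}_T(\mathcal U_d,4B)$. The losses are bounded on this ball, so we may assume $\varepsilon=O(1)$.

Let $\mathcal G$ consist of the sources of $\mathcal U_2$ with copies in $(\mathbb Z/2)^2$, and put $B_1=2B$. As in Subsection VIII-C, $\mathcal G$ is separable. Since $\ell$ is differentiable, $w=(B_1,0)$ is a $\kappa$-balance point of all its sources. The isometries $\phi_i(x)=(x,x\otimes e_i)/\sqrt2$ show that $\mathrm{Risk}_T(\mathcal G^K,2B_1)<\varepsilon$ for all $K$.

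Let $S$ be the maximum of $\ell''$ on $[-2B_1,2B_1]$, and set

$$\gamma=\frac{2\varepsilon}{B_1},\qquad K=\Big\lceil\frac{SB_1}\gamma\Big\rceil,\qquad V=\frac{512\,\gamma\sqrt T}\kappa,\qquad\beta=\frac{32\,\gamma\sqrt K}\kappa .$$

Suppose that the hypothesis of Lemma 1 holds for some finite set of sources and their gradients at $w$. Apply Lemma 2 with $L=1$. Since $\dim E\le2$, we have $\Lambda=\lambda_1\ge A/2\ge1/2$, so Eq. (8) holds. We obtain

$$\mathrm{Risk}_T(\mathcal G^{2K},2B_1)\ge\frac{3\sqrt2}4B_1\gamma-\frac{SB_1^2}{4K}>\frac{B_1\gamma}2=\varepsilon,$$

a contradiction. Lemma 3, together with the continuity of the gradient in the clean example, thus yields an estimator on $\mathcal G$ with bias at most $\beta$ and second moment at most $V^2$.

Given $X$ with $\mathbb EX^2\le B^2$, feed this estimator the label $1$ and unbiased roundings of $(X/B_1,\,1/2)$ to the grid. These copies have second moment at most $1$. Twice the second coordinate of the output estimates $\ell'(\mathbb EX)$, with bias at most $2\beta$ and second moment at most $4V^2$. Both $T\beta^2$ and $V\sqrt T$ are $O(T\varepsilon)$. ∎

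### F. Proof of Thm. 5

For $n\ge1$, let $T_n$ be the largest $T$ with $\omega(T)^2<n$, or $1$ if there is none. Put $D_n=2n^2T_n^2$. Take orthonormal vectors $e_{n,j}$ for $1\le j\le D_n$.

The source $(n,j,s)$, with $s=\pm1$, has loss $s\langle w,e_{n,j}\rangle$. Its oracle returns $n$, $s$, and a uniformly random $n$-element subset $S\subset\{1,\dots,D_n\}$ that contains $j$. The problem is countable, and flipping $s$ gives a counterweight.

*Estimators.* Take $s=1$ and $j$ uniform. Given $S$, the index $j$ is uniform on $S$. An estimator with second moment at most $V^2$ therefore has $\mathbb E\langle Z,e_{n,j}\rangle\le V/\sqrt n$. Its worst-case bias is at least $1-V/\sqrt n$ for every $n$, and hence at least $1$.

*A learner.* Fix $T$ and run gradient descent. Each estimate below is placed in the shared and task components as in Subsection VIII-B. Let $G_t$ be the true gradient in $\mathcal P^K$, which is a unit vector.

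If $n\le\omega(T)^2$, put $p=(n-1)/(D_n-1)$ and use the vector $s(\mathbf 1_S-p\mathbf 1)/(1-p)$ in block $n$. It is unbiased and has squared norm at most $2n$.

If $n>\omega(T)^2$, then $T\le T_n$. Call an index *old* if it appeared in an earlier answer with the same $n$. If $S$ has exactly one old element, use the gradient that this element would give. Otherwise use $0$.

In a round of the second kind, $S\setminus\{j\}$ contains an old index with probability at most $n^2T/(D_n-1)\le1/T$. Such rounds contribute at most $4B$ in total to $\mathbb E\sum_t\langle G_t-Z_t,w_t-u\rangle$.

In the other rounds of the second kind, either $Z_t=G_t$, or $j$ is new and $Z_t=0$. When $j$ is new, $G_t$ is orthogonal to all earlier estimates, and hence to $w_t$. The gradients in these rounds are also mutually orthogonal, so they contribute at most $B\sqrt T$.

By Eq. (3), the regret is at most $\sqrt2B\omega(T)\sqrt T+B\sqrt T+4B\le7B\omega(T)\sqrt T$. ∎

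## APPENDIX
## THE ROLE OF THE ASSUMPTIONS

Let $y$ be a rational number in $[-1,1]$. Allow one query, which reveals $y$ with probability $|y|^3$ and returns a blank otherwise. The laws under $y$ and under $0$ are at total variation distance $|y|^3$. By Eq. (6), $y$ has no unbiased estimator of bounded second moment.

A biased estimator is available. Output $y/|y|^3$ when $y$ is revealed and $|y|\ge\beta$, and output $0$ otherwise. This has bias at most $\beta$ and second moment at most $1/\beta$.

*The tasks are needed.* Take the loss $(w-y)^2$ with $|w|\le1$. This problem is separable and $\frac13$-balanced at radius $1/2$, and $V(\mathcal P,1/2)=\infty$. Strong convexity absorbs the bias as in Subsection VIII-E. Gradient descent with steps of order $1/t$ thus has regret $O(T\beta^2+\beta^{-1}\log T)$, which is $O(T^{1/3}\log T)$ for $\beta=T^{-1/3}$.

*Balance is needed.* Take the loss $(2+y)w$, for which $V(\mathcal P,B)=\infty$ at every radius. In $\mathcal P^K$, write $v=(w_1,\dots,w_K)$. The shared component of any expected sum of gradients is positive, and at least as large as the norm of the other components. The best comparator therefore has $\|v\|\le B/\sqrt2$ and $w_0=-\sqrt{B^2-\|v\|^2}$.

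Restrict the learner to such points. The losses then become strongly convex functions of $v$ with bounded gradients, uniformly in $K$. The same algorithm has regret $O(T^{1/3}\log T)$ for every $K$.
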